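# Certifying Conditional Alignment From Finitely Many Class Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain adaptation under label shift calls for aligning the class-conditional feature distributions of the sources and the target. In practice, the conditional Wasserstein distance is replaced by a hybrid of a reweighted marginal distance and a mismatch of class centroids. We ask what is gained by also matching class covariances and higher moments, and we determine the exact exponent.

Suppose that a linear head separates $k$ source classes and that the one-dimensional projections of the features have bounded densities. Write $k-1=qr+s$ with $0\le s<r$. A hybrid loss $\varepsilon$ with moments up to order $r$ bounds both the conditional distance and the target error by $O(\varepsilon^\theta)$, where
$$1/\theta=(r+1)^q(s+1).$$
This exponent is optimal for every $k$ and $r$. We also find the optimal exponent under every power-law margin condition and for polynomial heads. Under a hard margin $\gamma$, the loss is amplified by a factor of exact order $\gamma^{-(k-1)}$, whatever the order of the moments.

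## 1. Introduction

When label proportions differ between domains, a source is useful if its class-conditional distributions resemble those of the target. Shui et al. (2021) bound the target risk by a reweighted source risk plus a conditional Wasserstein distance, and they use this bound to aggregate sources. The distance requires one transport problem per source and class. Their algorithm therefore minimizes a hybrid of two cheaper terms: an *implicit* loss between reweighted marginals and an *explicit* loss between class centroids. They omit class covariances, which are costly to estimate from mini-batches.

Neither term controls the conditional distance alone. Centroids do not determine distributions. For the implicit loss, put two equally likely classes at $-1$ and $+1$, and exchange them in the target. The marginals agree, but the conditional distance is $2$. Thus Lemma 1 of Shui et al., which equates these two quantities, holds only as an inequality. Its proof exchanges a sum and a supremum.

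Together, however, the two terms can control the conditional distance. This raises a question about the design of the loss:

> *Once the marginals are aligned, how much does each further order of class moments improve the guarantee?*

Our answer has three parts.

**An Exact Exponent.** For linear heads, moments of order $r$ split a group of possibly confused classes into $r+1$ groups, at the price of one $(r+1)$-th root of the loss. Repeating this step is optimal (Theorems 1 and 2). The exponent is exponentially small in $k$ for each fixed $r$. It reaches $1/k$ at $r=k-1$ and never improves afterwards.

**The Role of the Features.** Under a hard margin, higher moments improve at most the constant (Theorem 3). The exponential decay persists for uniformly distributed features in three dimensions (Theorem 4).

**The Role of the Head.** For a polynomial head of degree $p$, order $r$ is worth exactly what order $\lfloor r/p\rfloor$ is worth for a linear head (Theorem 5).

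## 2. Related Work

**Conditional Alignment.** Tachet des Combes et al. (2020) deduce conditional alignment from reweighted marginal alignment when both domains share a cluster structure. Rakotomamonjy et al. (2020) do so under a geometric relation between source and target classes. We assume nothing about the target beyond the value of the loss.

Centroid matching appears in Xie et al. (2018), and class-wise higher-order matching in Nguyen et al. (2024). Zellinger et al. (2020) bound the target risk through marginal moments under smoothness and entropy conditions.

**Classifiers Determined by Moments.** Chow (1961) and Bruck (1990) show that a binary threshold function of degree $p$ is determined by its moments up to order $p$. De et al. (2014) and Diakonikolas and Kane (2019) give robust versions on the Boolean cube. Diakonikolas et al. (2026) discuss the obstacles to using such statistics with more than two classes.

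For many classes, Bourne et al. (2024) prove that volumes and centroids determine the cells of a linear head. Kleiner et al. (2024) and Bourne et al. (2026) study the associated extreme and exposed points. The decision lists in our lower bounds are instances of the hierarchical power diagrams of Whitmeyer (2026).

In these results, the order of the moments equals the degree of the classifier, and the basic test function has a fixed sign. Our case $r=1$ needs only Chow's argument repeated $k-1$ times, with a square root lost at each step as in Sturm's (2000) error bounds. We include it as a baseline. The contribution is the case $r\ge2$, where the test functions change sign and where we know of no earlier sharp bound.

**Borrowed Tools.** We use a geometric form of the margin condition of Mammen and Tsybakov (1999), Lagrange polynomials and Fekete points from interpolation theory, and the double-root argument for neighborly polytopes (Gale, 1963).

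## 3. Problem Setup and Theoretical Insights

We fix the embedding, so every domain is a distribution on $\mathcal Z\times\mathcal Y$. Here $\mathcal Z$ is the Euclidean unit ball of $\mathbb R^d$ and $|\mathcal Y|=k\ge2$. Every class of the target $\mathcal T$ is assumed to occur in each source $\mathcal S$. Reweighting by $\alpha(y)=\mathcal T(y)/\mathcal S(y)$ gives $\mathcal S^\alpha(z,y)=\mathcal T(y)\mathcal S(z|y)$.

The conditional distance, the implicit loss and the explicit loss of order $r$ are
$$
\begin{aligned}
D&=\mathbb E_{y\sim\mathcal T(y)}W_1\big(\mathcal S(z|y),\mathcal T(z|y)\big),\\
I&=W_1\big(\mathcal S^\alpha(z),\mathcal T(z)\big),\\
E_r&=\mathbb E_{y\sim\mathcal T(y)}\sum_{j=1}^r\big\|\mathbb E_{\mathcal S(z|y)}z^{\otimes j}-\mathbb E_{\mathcal T(z|y)}z^{\otimes j}\big\|_F .
\end{aligned}
$$
The *hybrid loss* is $H_r=I+E_r$. Up to a constant factor, $H_1$ is the population alignment loss of Shui et al.

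For a polynomial $P(z)=\sum_j\langle P^{(j)},z^{\otimes j}\rangle$ with symmetric coefficient tensors, let $\|P\|=\sum_j\|P^{(j)}\|_F$. This norm is submultiplicative. On $\mathcal Z$, the polynomial $P$ is bounded by $\|P\|$ and is $(\deg P)\|P\|$-Lipschitz.

A *linear head* is $h(z)=\arg\max_y a_y(z)$ with distinct affine scores $a_y$ and a fixed rule for ties. Its zero-one error on a distribution $\mathcal D$ is $\operatorname{err}_{\mathcal D}(h)$. Its normalized margin is
$$\operatorname{mar}(z)=\min_{y\ne h(z)}\frac{a_{h(z)}(z)-a_y(z)}{\|a_{h(z)}-a_y\|}.$$
A source satisfies the *$(\kappa,B)$ margin condition*, where $\kappa>0$, if
$$\mathcal S^\alpha(\operatorname{mar}<\tau)\le B\tau^\kappa\qquad\text{for all }\tau>0.$$

The case $\kappa=1$ requires no clustering. If all one-dimensional projections of $\mathcal S^\alpha(z)$ have density at most $M$, then it holds for every linear head with $B=4k^2M$. Indeed, if $\tau\le1/2$ and $|\langle w,z\rangle+b|<\tau(|w|+|b|)$ somewhere on $\mathcal Z$, then $|b|<3|w|$. Each pair of classes therefore contributes a slab of width at most $8\tau$. Larger $\tau$ are covered because $M\ge1/2$.

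For integers $n\ge0$, define
$$
\Gamma(n)=\Big(1+\frac r\kappa\Big)^{\lfloor n/r\rfloor}\Big(1+\frac{n\bmod r}{\kappa}\Big),
\qquad
\theta=\theta(k,r,\kappa)=\frac1{\Gamma(k-1)} .
$$

**Theorem 1.** *Let $h$ be a linear head, and let the sources $\mathcal S_1,\dots,\mathcal S_T$ satisfy the $(\kappa,B)$ margin condition. For every $r\ge1$ and every probability vector $\boldsymbol\lambda$,*
$$
\operatorname{err}_{\mathcal T}(h)+\sum_t\boldsymbol\lambda[t]\,D(\mathcal S_t,\mathcal T)
\le C\Big(\sum_t\boldsymbol\lambda[t]\big[\operatorname{err}_{\mathcal S_t^{\alpha_t}}(h)+H_r(\mathcal S_t,\mathcal T)\big]\Big)^{\theta},\tag{1}
$$
*where $C$ depends only on $k,r,\kappa,B$.*

**Discussions.** (1) The constant does not depend on how close the score functions are to one another. The dimension enters only through $B$.

(2) For $\kappa=1$, the values of $1/\theta$ on the class counts used by Shui et al. are as follows.

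| | $r=1$ | $r=2$ | $r=3$ | $r\ge k-1$ |
|---|---|---|---|---|
| $k=2$ (Amazon Review) | $2$ | $2$ | $2$ | $2$ |
| $k=10$ (Digits) | $512$ | $162$ | $64$ | $10$ |
| $k=65$ (Office-Home) | $2^{64}$ | $3^{32}$ | $2^{43}$ | $65$ |

(3) The theorem concerns the true label ratio and the true class moments of the target. With pseudo-labels, the loss sees only the target marginal. The example in Section 1 then rules out any such guarantee.

**Analysis of Tightness.** The exponent cannot be improved, even for one perfectly classified source with perfectly aligned marginals.

**Theorem 2.** *For every $k\ge2$, $r\ge1$ and $\kappa>0$ there are $B,c>0$ with the following property. For all sufficiently small $\varepsilon>0$, there are a source, a target and a linear head in dimension $d=k$ such that:*

- *$\mathcal S(z)=\mathcal T(z)$ and $\mathcal S(y)=\mathcal T(y)$;*
- *the source error is zero and the $(\kappa,B)$ margin condition holds;*
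- *$H_r\le\varepsilon$, while $\min\{\operatorname{err}_{\mathcal T}(h),D\}\ge c\,\varepsilon^{\theta}$.*

*If $\kappa=1$, all one-dimensional projections of the marginal have density at most $B$.*

## 4. Extension to Other Feature Distributions

**Separated Clusters.** A hard margin makes the bound linear in the loss. The benefit of higher moments then disappears from the rate.

**Theorem 3.** *Fix $k\ge2$ and $r\ge1$. There are $C,c>0$ depending only on $k,r$ such that the following hold.*

*(a) If $\operatorname{mar}\ge\gamma>0$ almost surely under every reweighted source, then (1) holds with exponent $1$ and constant $C\gamma^{-(k-1)}$.*

*(b) For all sufficiently small $\gamma$, there is an example in dimension $k$ with zero source error, $\operatorname{mar}\ge\gamma$, $H_r\le C\gamma^{k-1}$ and $\min\{\operatorname{err}_{\mathcal T}(h),D\}\ge c$.*

**Uniform Features.** The marginal in Theorem 2 puts mass on small cubes, and its dimension grows with $k$. Neither property is needed for an exponentially small exponent.

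**Theorem 4.** *Fix $k\ge2$ and $r\ge1$. For all sufficiently small $\varepsilon$, there are a source and a target, both with the uniform marginal on the unit ball of $\mathbb R^3$, and a linear head with zero source error, such that*
$$H_r\le\varepsilon,\qquad \min\{\operatorname{err}_{\mathcal T}(h),D\}\ge c_{k,r}\,\varepsilon^{\,2^{-\lceil (k-1)/r\rceil}} .$$
*The label ratio can be taken arbitrarily close to $1$.*

For this marginal and bounded label ratios, the optimal exponent thus lies between $(r+1)^{-\lceil(k-1)/r\rceil}$ and $2^{-\lceil(k-1)/r\rceil}$. We do not determine it exactly for $r\ge2$.

## 5. Extension to Nonlinear Heads

A *head of degree $p$* has distinct polynomial scores of degree at most $p$, and its margin is defined as before. The case $p=2$ includes Gaussian discriminant analysis with unequal covariances.

**Theorem 5.** *If $r\ge p$, then (1) holds for heads of degree $p$ with exponent $\theta(k,\lfloor r/p\rfloor,\kappa)$. This exponent is optimal in the sense of the three properties listed in Theorem 2. If $r<p$, there is a binary example with zero source error, positive hard margin, $H_r=0$ and target error $1$.*

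For ReLU heads, no finite order suffices. The next statement adapts the observation of Minsky and Papert (1969) that an intersection of two halfspaces need not have bounded threshold degree.

**Proposition 1.** *Let the source be uniform on the unit disc and labeled by the head with scores $\max(z_1,z_2)$ and $0$. For every $r$, some target has $H_r=0$, $D>0$ and positive error.*

The guarantees therefore apply when the hybrid loss is attached to the input of the last linear layer. They can fail when a ReLU layer lies between the aligned features and the output.

## 6. Conclusion

We determined the optimal exponent with which marginal alignment and class moments of any order control the conditional Wasserstein distance and the target error. For $\kappa=1$, adding covariances lowers $1/\theta$ from $2^{k-1}$ to about $3^{(k-1)/2}$, and no finite order lowers it below $k$. The exact exponent for a fixed smooth marginal remains open, as does the best dependence of the constants on $k$.

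## A. Proof of Theorem 1

**Proof idea.** We transport the target labels onto the source features and test the two labelings against products of score differences. These tests change sign, but their negative parts are controlled by shorter products. A Fekete set then shows that products of length $b$ separate at least $b+1$ groups of classes, and we recurse inside each group.

Throughout, $C$ and $c$ are positive constants depending only on $k,r,\kappa,B$. By concavity of $x\mapsto x^\theta$, it suffices to treat one source. Write $\eta=\operatorname{err}_{\mathcal S^\alpha}(h)$.

### A.1 Reducing to two labelings

Couple $(Z,Y)\sim\mathcal S^\alpha$ and $(Z',V)\sim\mathcal T$ so that $\mathbb E|Z-Z'|=I$, and let $U=h(Z)$.

The laws of $(Z,Y)$ and $(Z,V)$ have the same label marginal. Their total variation distance is at most $\eta+\mathbb P(U\ne V)$, and $\mathcal Z$ has diameter $2$. The triangle inequality in each class gives
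$$D\le 2\eta+2\,\mathbb P(U\ne V)+I.\tag{2}$$
If $|Z-Z'|<\operatorname{mar}(Z)$, then $h(Z')=U$. So for every $\tau>0$,
$$\operatorname{err}_{\mathcal T}(h)\le\mathbb P(U\ne V)+\mathbb P(\operatorname{mar}(Z)<\tau)+I/\tau.\tag{3}$$

For $G\subseteq\mathcal Y$, let $\Omega_G=\{U\in G,\ V\in G\}$ and
$$\delta(G)=\sup\big|\mathbb E\big[(P_U(Z)-P_V(Z))\mathbf 1_{\Omega_G}\big]\big|\le2 .$$
The supremum is over families $(P_y)$ of polynomials of degree at most $r$ and norm at most $1$. Comparing in turn the expectations of $P_U(Z)$, $P_Y(Z)$, $P_V(Z')$ and $P_V(Z)$ gives
$$\delta(\mathcal Y)\le2\eta+E_r+rI.\tag{4}$$

### A.2 Bounding products of score differences

Fix $G$ with $|G|\ge2$, and give it the metric $\rho(y,i)=\|a_y-a_i\|$. For $\emptyset\ne A\subsetneq G$, define
$$Q_{A,y}=\prod_{i\in A}(a_y-a_i),\qquad \Pi_A(y)=\prod_{i\in A}\rho(y,i),\qquad L_A=\max_{y\in G}\Pi_A(y)>0,$$
and
$$X_A=\big(Q_{A,U}(Z)-Q_{A,V}(Z)\big)\mathbf 1_{\Omega_G}.$$
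Since $U$ has the largest score at $Z$, we always have $Q_{A,U}(Z)\ge0$.

**Lemma 1.** *If $|A|\le r$, then $\mathbb E|X_A|\le CL_A\,\delta(G)$.*

*Proof.* We have $\|Q_{A,y}\|\le\Pi_A(y)\le L_A$ for $y\in G$, so $|\mathbb EX_A|\le L_A\delta(G)$. It remains to control the negative part $X_A^-$.

Consider an outcome with $X_A<0$. Then $Q_{A,V}(Z)>Q_{A,U}(Z)\ge0$. No factor $a_V(Z)-a_i(Z)$ vanishes, and an even number of these factors are negative. They cannot all be positive, because $a_V(Z)\le a_U(Z)$ would then give $X_A\ge0$.

List $A$ by increasing distance from $V$. Let $A_1$ be the initial segment ending at the first negative factor, and let $A_2=A\setminus A_1$. Then $A_2$ contains an odd number of negative factors. It is therefore nonempty, and $Q_{A_2,V}(Z)<0\le Q_{A_2,U}(Z)$. Hence
$$X_A^-\le Q_{A,V}(Z)\le\Pi_{A_1}(V)\,|X_{A_2}|.\tag{5}$$

We claim that
$$\Pi_{A_1}(V)\,L_{A_2}\le3^rL_A.\tag{6}$$
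Let $\Delta=\max_{i\in A_1}\rho(V,i)$, so that $\Delta\le\rho(V,i)$ for all $i\in A_2$. Take any $w\in G$.

- If $\rho(w,V)\le2\Delta$, then $\rho(w,i)\le3\rho(V,i)$ for $i\in A_2$. Thus $\Pi_{A_1}(V)\Pi_{A_2}(w)\le3^r\Pi_A(V)$.
- If $\rho(w,V)>2\Delta$, then $\rho(w,i)\ge\Delta\ge\rho(V,i)$ for $i\in A_1$. Thus $\Pi_{A_1}(V)\Pi_{A_2}(w)\le\Pi_A(w)$.

This proves (6). Combining (5), (6) and $|X_A|=X_A+2X_A^-$ gives
$$\frac{\mathbb E|X_A|}{L_A}\le\delta(G)+2\cdot3^r\sum_{\emptyset\ne A'\subsetneq A}\frac{\mathbb E|X_{A'}|}{L_{A'}} .$$
The lemma follows by induction on $|A|$. ∎

### A.3 Splitting a group of classes

**Lemma 2.** *Let $b=\min(r,|G|-1)$. There is a partition of $G$ into at least $b+1$ blocks with the following properties. If $\chi$ is the probability that $U$ and $V$ lie in different blocks of $G$, then*
$$\chi\le C\big(\mathbb P(\operatorname{mar}(Z)<\tau)+\tau^{-b}\delta(G)\big)\qquad\text{for all }\tau\in(0,1],\tag{7}$$
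*where $C$ depends only on $k,r$. Moreover, each block $G'$ has $\delta(G')\le\delta(G)+\chi$.*

*Proof.* **Choosing the cuts.** Choose $F\subseteq G$ of size $b+1$ to maximize the product of its pairwise distances. Fix $o\in F$ and put $A=F\setminus\{o\}$. Maximality gives $\Pi_A(o)=L_A$.

The function $\Pi_A/L_A$ takes fewer than $k$ values in $(0,1)$. It therefore misses an interval $[2^{-b(j+1)},2^{-bj})$ with $0\le j<k$. Let
$$G_o=\{y\in G:\Pi_A(y)\ge2^{-bj}L_A\}.$$
Then $G_o\cap F=\{o\}$. For $u\in G_o$ and $v\in G\setminus G_o$, we have
$$\Pi_A(u)\ge2^{-bk}L_A,\qquad\Pi_A(v)<2^{-b}\Pi_A(u).\tag{8}$$

**A test for the pair $(u,v)$.** Let $i\in A$ be nearest to $v$. Put $\Delta=\rho(v,i)$ and $\tilde A=(A\setminus\{i\})\cup\{v\}$. If $v\in A$, this just means $\tilde A=A$.

If $\rho(u,v)<\Delta$, then $\rho(u,l)\le2\rho(v,l)$ for all $l\in A$, contradicting (8). So $\rho(u,v)\ge\Delta$. It follows that $\rho(u,i)\le2\rho(u,v)$, and hence $\Pi_{\tilde A}(u)\ge\Pi_A(u)/2$.

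We also have $L_{\tilde A}\le3^bL_A$. To see this, take $w\in G$.

- If $\rho(w,i)\ge\Delta$, then $\rho(w,v)\le2\rho(w,i)$, so $\Pi_{\tilde A}(w)\le2\Pi_A(w)$.
- Otherwise, $\rho(w,v)\le2\Delta$ and $\rho(w,l)\le3\rho(v,l)$ for $l\in A$, so $\Pi_{\tilde A}(w)\le3^b\Pi_A(v)$.

With (8), these estimates give $\Pi_{\tilde A}(u)\ge cL_{\tilde A}$. Also $Q_{\tilde A,v}=0$, since $v\in\tilde A$. On the event $\{U=u,\ V=v,\ \operatorname{mar}(Z)\ge\tau\}$, we therefore have
$$X_{\tilde A}=Q_{\tilde A,u}(Z)\ge\tau^b\,\Pi_{\tilde A}(u)\ge c\tau^bL_{\tilde A}.$$
By Lemma 1 and Markov's inequality, this event has probability at most $C\tau^{-b}\delta(G)$.

**Combining the cuts.** Summing over $u,v$ bounds $\mathbb P(U\in G_o,\ V\in G\setminus G_o)$ by the right side of (7). The probability of the reverse crossing differs from this by at most $\delta(G)$, as the constant tests $P_y=\mathbf 1\{y\in G_o\}$ show.

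Take the common refinement of the cuts $(G_o,G\setminus G_o)$ over $o\in F$. It separates the $b+1$ elements of $F$, and a union bound gives (7).

Finally, extend any test family on a block $G'$ by zero. On $\Omega_G\setminus\Omega_{G'}$, the quantity $|P_U(Z)-P_V(Z)|$ is at most $1$, and it vanishes unless $U,V$ lie in different blocks. Thus $\delta(G')\le\delta(G)+\chi$. ∎

### A.4 Induction on the number of classes

We show that
$$\mathbb P(U\ne V,\ \Omega_G)\le C\,\delta(G)^{1/\Gamma(|G|-1)}.\tag{9}$$
This is trivial for singletons. Otherwise, put $n=|G|-1$ and apply Lemma 2 with $\tau=(\delta(G)/2)^{1/(\kappa+b)}$, or with $\tau\downarrow0$ if $\delta(G)=0$. The margin condition shows that $\chi$ and every $\delta(G')$ are at most $C\delta(G)^{1/(1+b/\kappa)}$.

Each block has $|G'|-1\le n-b$. The function $\Gamma$ is increasing, and $\Gamma(n)=(1+b/\kappa)\Gamma(n-b)$ because $b=\min(r,n)$. Adding $\chi$ to the inductive bounds for the blocks proves (9).

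By (4) and (9), $\mathbb P(U\ne V)\le C(\eta+H_r)^\theta$. After optimizing $\tau$, the last two terms of (3) are at most $CI^{\kappa/(\kappa+1)}$. Since $\theta\le\kappa/(\kappa+1)$, $\eta\le1$ and $I\le2$, inequalities (2) and (3) give the theorem. ∎

## B. Proof of Theorem 2

**Proof idea.** We relabel mass of order $m$ between two classes, very close to all the hyperplanes that define the classes. The resulting change of moments is cancelled by smaller relabelings, whose own errors are cancelled in turn. A rank attached to each error term shows that cancellation remains possible until the term has size $O(m^{\Gamma(k-1)})$.

Implied constants depend only on $k,r,\kappa$. We will use
$$\Gamma(n+b)\le(1+b/\kappa)\,\Gamma(n)\qquad(n\ge0,\ 1\le b\le r).\tag{10}$$
To check this, put $s=n\bmod r$. If $s+b<r$, use $1+(s+b)/\kappa\le(1+s/\kappa)(1+b/\kappa)$. Otherwise, use
$$(\kappa+s)(\kappa+b)-(\kappa+r)(\kappa+s+b-r)=(r-s)(r-b)\ge0 .$$

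### B.1 Moves and transfers

From now on, $n=k-1$ and $\mathcal Y=\{0,\dots,n\}$. We work in a fixed bounded region of $\mathbb R^k$, with coordinates $z_0,\dots,z_n$, and rescale at the end. Source labels follow the decision list
$$f(z)=\max\big(\{0\}\cup\{j\ge1:z_j>0\}\big).$$

A *move* places mass $w$ uniformly on a cube on which $f$ is a constant $y$. This mass has label $y$ in the source and another label $y'$ in the target. Cubes of different moves may overlap.

The *effect* of the move is the linear functional
$$(P_0,\dots,P_n)\mapsto w\cdot\operatorname{avg}_{\text{cube}}(P_{y'}-P_y)$$
on families of polynomials of degree at most $r$. The *defect* is the sum of the effects of all moves made so far. We write $[z^\beta]P$ for a coefficient of $P$, and set
$$\Lambda_{j,\beta}=[z^\beta](P_j-P_{j-1}),\qquad 1\le j\le n.$$

Fix labels $y<i$ and a set of coordinates $J$ with $i\notin J$. Let $\sigma_y=1$, and let $\sigma_l=-1$ for $l\ne y$. A *stencil* is a finite set of points $\xi$ with real weights $c_\xi$, such that $\sigma_l\xi_l\ge0$ for all $l$ and $\xi_l=0$ for $l\notin J$.

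For $0<\mu\le1$, the cube $\xi+\prod_l\sigma_l[\mu,2\mu]$ has label $y$. Its reflection in $\{z_i=0\}$ has label $i$. A *transfer* of amplitude $\omega\in\mathbb R$ and scale $\mu$ makes one move of mass $|\omega c_\xi|$ for each $\xi$:

- if $\omega c_\xi>0$, it uses the first cube, with target label $i$;
- if $\omega c_\xi<0$, it uses the reflected cube, with target label $y$.

For a multi-index $\nu$ with $1\le|\nu|\le r$, put
$$b(\nu)=\max\big(1,|\operatorname{supp}\nu\setminus J|\big)\le r.$$
On either cube, $z^\nu=\xi^\nu+O(\mu^{b(\nu)})$. Since $P_i-P_y$ telescopes, the effect of the transfer is
$$\omega\sum_\xi c_\xi(P_i-P_y)(\xi)+\sum_{j=y+1}^{i}\ \sum_{1\le|\nu|\le r}O\big(|\omega|\mu^{b(\nu)}\big)\,\Lambda_{j,\nu}.\tag{11}$$

Suppose $\beta_i=0$, and take $J=\operatorname{supp}\beta$. Lagrange interpolation on the grid $\prod_{l\in J}\sigma_l\{0,\dots,r\}$ provides a fixed stencil for which the first term of (11) is $\omega[z^\beta](P_i-P_y)$.

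### B.2 Cancelling the defect

A *term of order $e$* is a functional $\omega\Lambda_{j,\beta}$ with $\beta\ne0$ and $|\omega|=O(m^e)$. Its *rank* is the size of
$$R(j,\beta)=\{1,\dots,j-1\}\cup(\operatorname{supp}\beta\setminus\{0\}).$$
We call the term *admissible* if $e\ge\Gamma(|R(j,\beta)|)$.

**The first transfer.** Take $y=0$, $i=1$, $J=\{0\}$, $\omega=m$ and $\mu=m^{1/\kappa}$. Use the points $(l,0,\dots,0)$ with weights $(-1)^l\binom{r+1}{l}$, for $0\le l\le r+1$.

This finite difference annihilates polynomials of degree at most $r$. By (11), the defect is a sum of multiples of $\Lambda_{1,\nu}$. Each has order $1+b(\nu)/\kappa=\Gamma(b(\nu))$ and rank at most $b(\nu)$, so each is admissible.

**A cancellation step.** Take an admissible term $\omega\Lambda_{j,\beta}$ of order $e<\Gamma(n)$. Its rank is less than $n$. Let $i$ be the least element of $\{1,\dots,n\}\setminus R(j,\beta)$. Then $i\ge j$ and $\beta_i=0$, and
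$$\Lambda_{j,\beta}=[z^\beta](P_i-P_{j-1})-[z^\beta](P_i-P_j),$$
where the last expression is zero if $i=j$. We can therefore cancel the term using at most two transfers, with amplitudes $\mp\omega$, scale $\mu=m^{e/\kappa}$ and $J=\operatorname{supp}\beta$.

By (11), each new term is a multiple of some $\Lambda_{j',\nu}$ with $j'\le i$, and has order $e(1+b(\nu)/\kappa)$. Since $\{1,\dots,i-1\}\subseteq R(j,\beta)$,
$$R(j',\nu)\subseteq R(j,\beta)\cup(\operatorname{supp}\nu\setminus J).$$
The rank has thus grown by at most $b(\nu)$. By (10), the new term is admissible.

**Termination.** Each step replaces one term by boundedly many terms, and multiplies the order by at least $1+1/\kappa$. After a number of steps independent of $m$, every term has order at least $\Gamma(n)$. At that point:

1. the defect is $O(m^{\Gamma(n)})$ and vanishes on families of constants;
2. there are $O(1)$ moves, and a move of scale $\mu$ has mass $O(\mu^\kappa)$;
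3. the moves after the first transfer have total mass $O(m^{1+1/\kappa})$.

### B.3 Assembling the domains

For small $m$, the moves have total mass below $1/2$. Divide the remaining mass equally among the $k$ cubes $\prod_l\sigma_l[1,2]$, one for each label $y$. Give this mass the same label in both domains.

The feature marginals agree by construction. By property 1, the label marginals agree and $H_r=E_r=O(m^{\Gamma(n)})$. The target error of $f$ is at least $m$.

To bound $D$ from below, test class $1$ against the $1$-Lipschitz function $(\tfrac12-|z|)_+$. For small $m$, the point $l=0$ of the first transfer contributes at least $m/4$, and its other points contribute nothing. Property 3 then gives
$$D\ge m/4-O(m^{1+1/\kappa}).$$

Rescale into the unit ball, which changes only constants. Take the scores $a_0=0$ and $a_j=N^jz_j$. On a cube of scale $\mu$, all $|z_j|$ are at least a constant multiple of $\mu$. For $i<j$, we have $(a_j-a_i)/\|a_j-a_i\|\to z_j$ uniformly as $N\to\infty$.

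For large $N$, the head therefore equals $f$ on all the cubes, and has margin at least $c\mu$ on a cube of scale $\mu$. The $k$ added cubes count as having scale $1$. Property 2 now gives the margin condition, with $B$ independent of $m$.

The uniform law on a cube of side $\mu$ has projection densities at most $\sqrt k/\mu$. So for $\kappa=1$, property 2 also bounds all projection densities. Taking $m=c'\varepsilon^{1/\Gamma(n)}$ with $c'$ small completes the proof. ∎

## C. Proof of Theorem 3

(a) Note that $\gamma\le1$. Lemma 2 with $\tau=\gamma$ bounds $\chi$ and every $\delta(G')$ by $C\gamma^{-b}\delta(G)$. Since $|G'|\le|G|-b$, induction gives
$$\mathbb P(U\ne V,\ \Omega_G)\le C\gamma^{-(|G|-1)}\delta(G).$$
Now use (2), (4), and (3) with $\tau=\gamma$, and average over the sources.

(b) Repeat Appendix B with the same scale $\mu$ in every transfer. Say that a term has order $e$ if its coefficient is $O(m\mu^e)$, and call it admissible if $e$ is at least its rank.

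The first transfer produces admissible terms. An admissible term of order $e<n$ has rank below $n$, so it can be cancelled as before. Each new term has order $e+b(\nu)$, and its rank has grown by at most $b(\nu)$, so it is admissible.

The process ends with defect $O(m\mu^n)$. The moves after the first transfer have mass $O(m\mu)$. Fix $m$ as a small constant. For small $\mu$, Section B.3 gives $\min\{\operatorname{err}_{\mathcal T}(h),D\}\ge c$ and margin at least $c\mu$. Take $\mu=\gamma/c$. ∎

## D. Proof of Theorem 4

**A decision list in which all classes are adjacent.** Let $n=k-1$. For $z\in\mathbb R^3$ and $1\le j\le n$, put
$$\ell_j(z)=-(j^3+z_1j^2+z_2j+z_3),\qquad f(z)=\max\big(\{0\}\cup\{j:\ell_j(z)>0\}\big).$$
Given labels $y<i$, consider the point $z$ for which
$$x^3+z_1x^2+z_2x+z_3=(x-i)^2(x-y-\tfrac12).$$
There $\ell_i=0$, while $\ell_j>0$ for $j\le y$ and $\ell_j<0$ for all remaining $j$. Near this point, the plane $\{\ell_i=0\}$ has class $y$ on one side and class $i$ on the other. We work with Lebesgue measure on a ball containing all these points in its interior, and normalize at the end.

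**Transfers.** Take a small disc $F$ in this interface, and a polynomial $u$ on $F$ with small supremum norm. Where $u>0$, relabel as $i$ the normal segment of length $u$ on the side of class $y$. Where $u<0$, relabel as $y$ the normal segment of length $|u|$ on the other side. The effect is
$$\int_Fu\,(P_i-P_y)+\Lambda(P_i-P_y),$$
where the functional $\Lambda$ has norm $O(\|u\|_\infty^2)$ and vanishes on constants. We make boundedly many transfers, on disjoint closed discs fixed in advance.

Let $\mathcal V_i$ be the space of functionals on polynomials of degree at most $r$ that vanish on multiples of $\ell_i$. Each has the form $P\mapsto\int_FuP$, with $\|u\|_\infty$ bounded by a constant times its norm.

A polynomial of degree at most $r$ that vanishes on $r+1$ distinct planes is zero. Hence any $r+1$ of the spaces $\mathcal V_i$ together span all functionals.

**Cancellation.** Start on an interface of classes $0$ and $1$ with $u=mu_0$. Here $u_0\ne0$ is a fixed polynomial orthogonal on the disc to all polynomials of degree at most $r$. The defect has the form
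$$\sum_{j\le q}\Lambda_j(P_j-P_{j-1}),\qquad\|\Lambda_j\|=O(\zeta),\quad\Lambda_j(1)=0,\tag{12}$$
with $q=1$ and $\zeta=m^2$.

Whenever $q+r\le n$, decompose $\Lambda_j=\sum_{i=j}^{j+r}\Lambda_j^i$ with $\Lambda_j^i\in\mathcal V_i$ of norm $O(\zeta)$. Cancel each piece
$$\Lambda_j^i(P_j-P_{j-1})=\Lambda_j^i(P_i-P_{j-1})-\Lambda_j^i(P_i-P_j)$$
by at most two transfers across $\{\ell_i=0\}$. The new defect has the form (12), with $q+r$ and $\zeta^2$ in place of $q$ and $\zeta$. After $\lfloor(n-1)/r\rfloor$ rounds, the defect is $O(m^{2^{\lceil n/r\rceil}})$.

Let the resulting labels define the target. They differ from $f$ on volume at least $m\int|u_0|$. Testing class $1$ against a Lipschitz extension of $u_0$ shows that the conditional distance between the two labelings is at least $cm-O(m^2)$.

**A linear head.** Label the source by the head with scores $a_0=0$ and $a_j=N^j\ell_j$. As $N\to\infty$, this head converges to $f$ almost everywhere. All classes of $f$ have positive volume, so $\alpha\to1$ and $\mathcal S^\alpha$ converges in total variation to the law of $(Z,f(Z))$. The preceding estimates therefore hold for large $N$. Take $m=c'\varepsilon^{2^{-\lceil n/r\rceil}}$. ∎

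## E. Proof of Theorem 5

**Upper bound.** The polynomial $Q_{A,y}$ has degree at most $p|A|$. The proofs of Lemmas 1 and 2 use linearity only to bound this degree, so they hold with $\lfloor r/p\rfloor$ as the largest allowed size of $A$. In (3), the term $I/\tau$ becomes $pI/\tau$. The rest of Appendix A is unchanged.

**Lower bound.** Let $\operatorname{Ch}_j$ be the Chebyshev polynomial of degree $j$. For $x\in[-1,1]$, put
$$x'=\cos\frac{\arccos x+2\pi J}{p},\qquad J\text{ uniform on }\{0,\dots,p-1\}.$$
Then $\operatorname{Ch}_p(x')=x$. Summing over $J$ shows that $\mathbb E\operatorname{Ch}_j(x')$ equals $\operatorname{Ch}_{j/p}(x)$ if $p$ divides $j$, and is zero otherwise.

Take the example of Theorem 2 for order $\lfloor r/p\rfloor$. Apply this randomization independently to every coordinate in both domains, and divide by $\sqrt k$ to obtain features $z'$ in the unit ball.

Every polynomial of degree at most $r$ in $z'$ has, given $z$, a conditional expectation that is a polynomial of degree at most $\lfloor r/p\rfloor$. The marginals still agree, so the new loss is $H_r=O(\varepsilon)$.

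Moreover, $z=\Phi(z')$ for a fixed polynomial map $\Phi$ of degree $p$. The head with scores $a_y\circ\Phi$ has the same errors as before. Its margins decrease by at most a constant factor, since $\|a\circ\Phi\|\le C\|a\|$ for affine $a$. The distance $D$ also decreases by at most a constant factor, since $\Phi$ is Lipschitz.

**The case $r<p$.** Apply the same randomization to the two exchanged classes of Section 1. All moments of order at most $r$ are then independent of $z$, so $H_r=0$. The head with scores $\pm\operatorname{Ch}_p$ has a positive hard margin, source error $0$ and target error $1$. ∎

## F. Proof of Proposition 1

Let $\sigma=1$ on the negative quadrant and $\sigma=-1$ elsewhere. Flipping the source label with probability $u(z)$ changes the integrals of $P$ over the two classes by $\pm\mathbb E[u\sigma P]$. As $u$ ranges over bounded nonnegative functions, these functionals form a convex cone in the dual of the polynomials of degree at most $r$.

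Suppose this cone is not the whole dual space. By separation, some $P\ne0$ satisfies $\sigma P\ge0$ on all four open quadrants of the disc. By scaling, so does its lowest-degree nonzero homogeneous part $P_0$. If $P_0$ is even, it must vanish on the negative quadrant. If it is odd, it must vanish on the second quadrant. Both conclusions contradict $P_0\ne0$.

Hence some bounded $u\ge0$ satisfies $\mathbb E[(1+u)\sigma P]=0$ for all $P$ of degree at most $r$. Define the target by flipping labels with probability $(1+u)/\|1+u\|_\infty$. It has the same feature marginal, label marginal and class moments as the source, so $H_r=0$. Its error is positive while the source error is zero, so the class-conditional distributions differ and $D>0$. ∎
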